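# Resolving Degeneracy in Unimodular Linear Programs: Polynomially Many Pivots under Arbitrary Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

It is known that degeneracy can be resolved in finitely many pivots even when ties in the ratio test are broken by an arbitrary oracle. We replace finiteness by a polynomial bound when the constraint matrix is totally unimodular. A deterministic rule for selecting an improving edge is developed under which the simplex algorithm, started at any feasible basis of such a program in $n$ variables, stops after $O(n^{24}\log n)$ pivots however the ties are broken. On these programs the rule runs in polynomial time, and it learns the constraints only as the oracle returns them. On all other linear programs it is shown only to be finite.

## 1 Introduction

A simplex pivot involves two decisions. An improving edge is selected, and then one of the constraints that first block this edge is brought into the basis. At a degenerate vertex many constraints may tie, and careless decisions lead to cycling or to the exponentially long sequences of degenerate pivots known as stalling (Cunningham, 1979). The usual remedies take control of the second decision. This is not always possible: the tie may be settled on numerical grounds, or by a subroutine that reports a single blocking constraint.

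Magnanti and Orlin (1988) showed that the first decision alone can prevent cycling. Boyd (1991) considered the setting in which blocking constraints are supplied by an arbitrary oracle, and proved that two procedures, steepest ascent and closest ascent, are finite. These theorems give no polynomial bound.

The known polynomial bounds for general classes of programs control the tie. For totally unimodular matrices, the randomized algorithms of Dyer and Frieze (1994), Brunsch, Großwendt, and Röglin (2014), Dadush and Hähnle (2016), and Eisenbrand and Vempala (2017) assume nondegeneracy or obtain it from a perturbation, which then dictates the blocking constraint. Kukharenko and Sanità (2026) and Black, Kafer, and Sanità (2026) leave a degenerate vertex in linearly many pivots, and Sanità (2026) solves programs on 0/1 polytopes in cubically many, by breaking ties with the help of a known direction or target vertex. Dadush, Végh, and Zambelli (2026) solve linear programs with polynomially many calls to a separation oracle, but not by simplex pivots. For network problems there are special polynomial pivot rules (Goldfarb and Hao, 1990; Orlin, Plotkin, and Tardos, 1993; Orlin, 1997).

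In this paper we show that, for every totally unimodular matrix, the choice of edge alone prevents stalling. The main result, Theorem 4, bounds the number of pivots in the whole run by a polynomial in the number of variables. Every pivot is along an improving edge. The oracle may know the rule and may base its answers on the entire history. To our knowledge no polynomial bound was previously available under these conditions. In contrast to Boyd's procedures, the rule remembers the rows it has been shown. The exponent is far too large for practical use.

Several ingredients are borrowed.

- Following a segment of objective functions is the method of Gass and Saaty (1955), which also underlies closest ascent.
- The rounding and fixing argument of Section 6 is in the style of Tardos (1986).
- The use of a shortest direction in Section 4 follows Edmonds and Karp (1972), and pivoting on its earliest edge follows Goldfarb and Hao (1990).
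- The perturbation in Section 5 extends the classical one for networks (see Cunningham, 1976). Its weights are scaled along a centroid hierarchy, as in Arora, Gupta, Gurjar, and Tewari (2014).
- Aprile and Fiorini (2022) also obtain a polynomial bound from Seymour's decomposition by losing only a constant factor at each centroid level.

The principal new steps are Lemmas 4 and 5, which make these devices work together across the decomposition against an arbitrary oracle.

## 2 Background

We consider the linear program

$$(P)\qquad \max\ cx\quad\text{s.t.}\quad Ax\le b,$$

where the data are rational and $A$ is $m\times n$ of rank $n\ge2$. A *basis* $B$ is a set of $n$ linearly independent rows. For $a\in B$ we write $v[a]$ for the coefficient of $a$ in the expansion of a vector $v$ in the current basis. The edge $\gamma^a$ that leaves constraint $a$ is defined by $v\gamma^a=-v[a]$ for all $v$.

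**Algorithm Simplex**

*Given:* A feasible basis $B$.

*Purpose:* Solve (P).

1. If $c[a]\ge0$ for all $a\in B$, stop; $B$ is optimal. Otherwise select $a\in B$ with $c[a]<0$.
2. Send $\gamma^a$ to the oracle. If no constraint blocks it, stop; (P) is unbounded. Otherwise the oracle returns the row $r$ of any one of the constraints that block it first.
3. Replace $a$ by $r$ and return to step 1.

Step 2 is Boyd's problem STEP. The only property of $r$ that we use is $r[a]<0$.

Some hypothesis on $A$ is needed for a polynomial bound. Take $n=2$, $c=(1,0)$, $b=0$, and rows $a^k=(k,1)$ for $0\le k\le M$. At the basis $\{a^k,a^{k+1}\}$ only $a^k$ can be selected, and the oracle may return $a^{k+2}$. Every rule can thus be forced to make $M-1$ degenerate pivots, although the entries have $O(\log M)$ bits.

It is convenient to regard the algorithm as a game. Let $E$ be a finite set of vectors, again called rows, spanning a space $V$, and let $u\in V$. In the *game for $u$* a position is a basis $B\subseteq E$. The game ends when $u[a]\le0$ for all $a\in B$. Until then the player removes a row $a$ with $u[a]>0$, and the opponent either replaces it by some $r\in E$ with $r[a]<0$ or resigns. A resignation ends all procedures below. Algorithm Simplex is a play of the game for $-c$.

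The player may *hold* some rows of $B$ and play in the quotient of $V$ by their span. The coefficients of the other rows are the same in the quotient, so legal moves there are legal in $V$. We use the same letter for a vector and its image. Every system we play on has dimension at most $n$.

A *unimodular system* is a finite set $E=-E$ of nonzero vectors such that $r[a]\in\{0,\pm1\}$ for all $r\in E$ in every basis from $E$. By Cramer's rule, the nonzero rows of $A$ and their negatives form such a system when all nonzero $n\times n$ minors of $A$ have the same absolute value. We then call $A$ *unimodular*. This includes the totally unimodular case. We use the following standard terms and facts (see Schrijver, 1986, Chapters 19–21).

- A *flat* is a subspace spanned by elements of $E$. Symmetric subsets of $E$, and quotients by flats with zero vectors discarded, are unimodular systems.
- $E$ has at most $n(n+1)/2$ pairs $\pm a$ (Heller, 1957).
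- An *integral* vector, meaning an integer combination of $E$, has integer coefficients in every basis.
- An *elementary* functional is a map $v\mapsto v[a]$ for some basis. Up to scaling, these are the nonzero functionals with minimal support on $E$. Every functional $d$ is a nonnegative combination of elementary functionals that *conform* to it, that is, agree with $d$ in sign wherever they are nonzero on $E$.

The following procedure will be used three times.

**Algorithm Segment**

*Given:* A basis $B$, a point $p\in cone(B)$, a direction $u$, and $\tau>0$.

*Purpose:* Reach a basis whose cone contains $p-\tau u$.

1. Let $\theta$ be the largest number in $[0,\tau]$ with $p-\theta u\in cone(B)$. If $\theta=\tau$, stop.
2. Hold the rows with positive coefficient in $p-\theta u$ and play the game for $u$ in the quotient to its end. Return to step 1.

**Lemma 1** *The value $\theta$ strictly increases from one iteration to the next. Every removed row $a$ satisfies $u[a]>0$ and $(p-\theta u)[a]=0$ with $\theta<\tau$. If $E$ is unimodular, $p$, $u$, and $\tau$ are integral, and $|u[a]|\le U$ in every basis, then step 2 is executed at most $U^2\tau$ times.*

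**Proof.** Throughout step 2 the point $p-\theta u$ is a positive combination of the held rows. At the end of the step all other rows have $u[a]\le0$, so $\theta$ can be increased. This gives the first two claims. When step 2 begins, some row has $(p-\theta u)[a]=0$ and $u[a]>0$. Thus $\theta=p[a]/u[a]$ is a fraction in $[0,\tau)$ with denominator at most $U$, and there are at most $U^2\tau$ of these. □

## 3 Decomposition

Let $G$ be a graph. If $G$ is simple and connected, its *graphic* system consists of the vectors $\pm(x_v-x_{v'})$ for the edges $vv'$, where the $x_v$ are linearly independent. Each elementary functional of this system is given by a cut.

In the *cographic* system of $G$ each directed edge carries a vector, which is negated when the edge is reversed. The vectors are subject only to the condition that those leaving any vertex sum to zero. Their linear relations are therefore exactly

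$$\sum_e\big(\varphi(\text{tail }e)-\varphi(\text{head }e)\big)\,e=0\tag{1}$$

for real functions $\varphi$ on the vertices. The elementary functionals are given by cycles. We allow edges to carry zero or repeated vectors, so subdividing an edge does not change the system.

An *interface* is the empty set, a pair $\{\pm x\}$, or a *triangle* $\{\pm x,\pm y,\pm(x+y)\}$ with $x,y$ independent. An interface in a unimodular system contains every element of the system lying in its span. Indeed, the only other candidate is $\pm(x-y)$, which has a coefficient $\pm2$ with respect to $x$ and $x+y$. If two systems share an interface and their spans meet exactly in its span, their union is obtained by *gluing*.

**Theorem 1** (Seymour, 1980) *Gluing two unimodular systems gives a unimodular system. Every unimodular system can be built from graphic systems, cographic systems, and copies of one five-dimensional system $R_{10}$ by gluing and by passing to subsystems with the same span.*

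This is the decomposition theorem for regular matroids in geometric form. A 1-, 2-, or 3-sum is a gluing followed by deletion of the interface, and a regular matroid determines its unimodular system up to linear isomorphism. Unimodularity can be tested, and such a construction found, in polynomial time (Truemper, 1990).

Let $E$ be unimodular and $u\in E$. A *decomposition* of $(E,u)$ is a rooted tree whose nodes $t$ carry subsystems $E_t$, called *pieces*, with union $E$. The root piece is $\{\pm u\}$, and every other piece shares an interface $I_t$ with its parent. Writing $V_t$ and $L_t$ for the spans of $E_t$ and $I_t$, we require

$$\dim V=\sum_t\dim V_t-\sum_{t\ne\text{root}}\dim L_t.$$

At the root we put $L_t=\mathbb Ru$.

The requirement says that the only relations among the spaces $V_t$ are the identifications along the interfaces. Hence functionals on the pieces that agree on the interfaces extend to $V$. Moreover, let $W_t$ be the sum of the spaces in the subtree rooted at $t$, and $O_t$ the sum of all the others. Then

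$$W_t\cap O_t=L_t\quad(t\ne\text{root}),\qquad W_t/V_t=\bigoplus_{i\text{ child of }t}W_i/L_i.\tag{2}$$

In particular, the nodes whose spaces contain a given $x\in E$ form a connected subtree, and $x$ belongs to all pieces and interfaces of that subtree.

A piece is *good* if it is cographic, with a graph in which each triangle interface with a neighbor is carried by the edges at a vertex of degree three. The following operations preserve decompositions and good pieces, and do not increase depth.

- *Moving.* If $L_t\subseteq L_{t'}$ for a nonroot ancestor $t'$ of $t$, then $I_t\subseteq I_{t'}$, and $t$ may be attached to the parent of $t'$.
- *Pruning.* A nonroot node with $V_t=L_t$ may be deleted after its children are moved to its parent. When no such node remains there are at most $n$ nodes.
- *Taking a quotient* by a flat not containing $u$. It suffices to divide by one $x\in E$. The dimension drops by one at each node and each interface of the subtree containing $x$, so the dimension formula persists. In a cographic piece containing $x$, an edge carrying $x$ is deleted. Each triangle either collapses to a pair or keeps its three edges.

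**Lemma 2** *Let $E$ be unimodular and $u\in E$. In polynomial time one can enlarge $E$ to a unimodular system with the same span, and find a pruned decomposition of it in which every piece is graphic, good, or $R_{10}$.*

**Proof.** We first note that in a tree satisfying the dimension formula every triangle lies in a single piece. Suppose an edge of the tree separated the subtrees belonging to two of its three pairs. The third pair lies on one side of that edge, and the span of that side contains the whole triangle. One of the first two pairs then lies in the spans of both sides, hence in the interface, a contradiction. So the three subtrees meet pairwise and therefore have a common node.

Now follow the construction in Theorem 1 without discarding any elements. At each gluing, join the two trees at pieces containing the interface.

For a cographic piece, choose a connected graph without zero or repeated vectors. A triangle is then a minimal cut of three edges. If an interface is such a cut with at least two vertices on each side, replace the piece by the two pieces obtained by contracting one side or the other. They are glued along the triangle, and every other interface of the old piece lies in one of them. Each new graph has at least three vertices and the sum of the quantities (number of vertices) $-2$ is unchanged, so only polynomially many splits occur. Once loops are transferred to new isolated vertices, these pieces are good. Finally attach the root $\{\pm u\}$ to a piece containing $u$, and prune. □

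**Lemma 3** *Let $\gamma$ be an elementary functional of a system with a decomposition. Its restriction to each piece is zero or elementary. Any two nodes on which it is nonzero are joined by a path on all of whose interfaces it is nonzero.*

**Proof.** Suppose $\gamma\ne0$ on $V_t$, and let $g$ be an elementary functional of $E_t$ conforming to $\gamma$. A nonzero functional with values in $\{0,\pm1\}$ on a triangle vanishes on exactly one of its three pairs. Thus on each interface at $t$, either $g=0$ or $g=\gamma$. Extend $g$ by zero on the branches at $t$ whose interface it annihilates, and by $\gamma$ on the other branches. The extension conforms to $\gamma$, so it equals $\gamma$ by minimality. Both claims follow. □

We call $(E,u)$ *shallow* if it is given with a decomposition that has at most $n$ nodes, depth at most $1+\log_2n$, and only good pieces.

## 4 Earliest Edge

In this section we win the game for $u$ when $(E,u)$ is shallow. The main work is to show that, for an elementary functional $d$ with $d(u)=1$, the opponent cannot keep answering from the set

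$$R=\{a\in E:d(a)=1\}.$$

By moving nodes we may assume that $I_t$ is never a triangle equal to the interface $I_{t'}$ of the parent $t'$ of $t$. Assign each row of $R$ to one node whose piece contains it, and let $R_t$ be the set of rows assigned to the subtree of $t$. Call $t$ *active* if $d\ne0$ on $L_t$. By Lemma 3, $R_t$ is empty unless $t$ is active.

For active $t$, an *order* on $L_t$ is a total order $\succ$, compatible with addition and positive scaling, in which $d(v)>0$ implies $v\succ0$. There is one order if $\dim L_t=1$. There are two if $\dim L_t=2$, according to which element of $I_t$ with $d=0$ is positive.

Given an order, we define the *exchange game* at $t$. A position is a set $F\subseteq R_t$ that is independent modulo $L_t$. Initially $F=\emptyset$. In each move the opponent presents an *eligible* row $r\in R_t\setminus F$, which means one of two things.

- *Addition.* The set $F\cup\{r\}$ is independent modulo $L_t$. It becomes the new position.
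- *Exchange.* There is a relation
$$\sum_{a\in F\cup\{r\}}\beta_aa=\lambda,\qquad\beta_r=-1,\quad\lambda\in L_t,\quad\lambda\succ0.\tag{3}$$
The player must replace by $r$ some row $a$ with $\beta_a>0$.

In either case $F\cup\{r\}$ is linearly independent in $V$. The player wishes to limit the number of moves.

To describe the strategy we prepare the graph of $E_t$. By Lemma 3, $d$ is given on this piece by a cycle $Z$, which we direct so that its edges carry vectors with $d=1$.

If $I_t$ is a triangle, let $z_0$ be its vertex. Otherwise let $z_0$ be a new vertex subdividing an edge of $Z$ that spans $L_t$. Let $f_1$ and $f_2$ be the edges of $Z$ leaving and entering $z_0$. If there is a third edge $f_3$, direct it into $z_0$; if not, put $f_3=0$. Then $f_1=f_2+f_3$. Negating the vectors of all directed edges leaves the system unchanged, reverses $Z$, and interchanges $f_1$ and $f_2$. We may therefore assume $f_3\succeq0$.

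Next we mark vertices of $Z$ called *sites*. The site of an active child with a triangle interface is the vertex of that triangle. It differs from $z_0$ but may be shared by several children. Every other active child, and every row assigned to $t$ itself, receives as its site a new vertex subdividing a corresponding edge of $Z$. Subdivide further so that no edge joins two of the vertices consisting of $z_0$ and the sites. Number the sites $1,\ldots,k_t$ along $Z$, starting from $z_0$.

At a site let $e_1$ and $e_2$ be the edges of $Z$ entering and leaving it. If there is a third edge, direct it away from the site, so that it carries $e_3=e_1-e_2$, and give each child at the site the order with $e_3\succ0$. The positive elements of a child's interface are then $e_1,e_2,e_3$ at a site of degree three. At a site of degree two there is only one, which we regard as carried by $e_2$. List all these edges by site, and within a site by subscript.

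The player keeps a position $F_i\subseteq F\cap R_i$ in the exchange game of each active child $i$, such that no row of $F\cap R_i$ is eligible for $F_i$. Rows outside all the $F_i$ are called *free*. Each free row $a$ has a *proxy* $\hat a$. If $a$ is assigned to $t$, then $\hat a=a$. If $a\in R_i$, then $\hat a$ is the vector of $L_i$ congruent to $a$ modulo the span of $F_i$. It exists and is positive because $a$ is independent of $F_i$ and is not eligible. It belongs to $I_i$ because the quotient by the span of $F_i$ is unimodular and $L_i$ embeds in it. Thus every proxy is one of the listed edges at the site of its row or child.

**Algorithm Earliest**

*Given:* A position $F$ at $t$, the positions $F_i$, and an eligible row $r$.

*Purpose:* Make one move of the exchange game at $t$.

1. Let $H=F\cup\{r\}$. If $r\in R_i$, then as long as $H\cap R_i$ contains a row eligible for $F_i$, present that row in the game at $i$ and update $F_i$ by algorithm Earliest. The set $H$ is not changed by this step.
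2. In an addition, let $F=H$.
3. In an exchange, take the free row of $H$ with $\beta_a\ne0$ whose proxy is earliest in the list. Let $F$ be $H$ without this row.

Only free rows are removed, so the condition on the sets $F_i$ is preserved. The games of the children are never restarted.

**Lemma 4** *The moves of algorithm Earliest are legal, and the exchange game at the root lasts $O(n^4)$ moves.*

**Proof.** We argue by induction from the leaves. Consider an exchange at $t$, after step 1. The proxies of the free rows of $H$ are linearly independent, since $H$ is. By (2), the union of the $F_i$ is independent modulo $V_t$. Hence, when each free row in (3) is written as its proxy plus a combination of the $F_i$, those combinations cancel against the other terms, leaving

$$\sum_{a\text{ free}}\beta_a\hat a=\lambda.\tag{4}$$

Any relation among the proxies modulo $L_t$ lifts to one on $H$. So (4) is the only such relation up to scaling.

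We first prove legality. Express $\lambda$ through the edges at $z_0$. By (1) there is a function $\varphi$ whose drop along an edge not at $z_0$ is the coefficient of that edge on the left of (4). Let $y_j$ be the other end of $f_j$, and let $X$ be the set of vertices $v\ne z_0$ with $\varphi(v)=\varphi(y_1)$. Apart from the edges at $z_0$, only proxies with $\beta_a\ne0$ enter or leave $X$. By (1), the sum of those leaving minus the sum of those entering is

$$\lambda'=[y_2\notin X]\,f_2+[y_3\notin X]\,f_3\succeq0,$$

where a bracket is 1 if its condition holds and 0 otherwise, and the second term is absent if $f_3=0$.

The tail of the earliest proxy with $\beta_a\ne0$ is reached from $y_1$ along edges of $Z$ with coefficient zero. This proxy therefore leaves $X$. The relation just found is thus nontrivial, and $\lambda'\ne0$ by independence. By uniqueness, and since $\lambda,\lambda'\succ0$, it is a positive multiple of (4). The removed row consequently has $\beta_a>0$.

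The same argument gives a fact needed below. If the earliest proxy is $e_2$ or $e_3$ at its site, then the site lies in $X$, and no proxy at that site has a negative coefficient in (4).

We next count moves. Let $\Phi$ be the sum of the site numbers of the free rows of $F$, so $0\le\Phi\le nk_t$. After step 1, $|F_i|$ is the rank of $H\cap R_i$ modulo $L_i$. Hence step 1 raises the number of free rows at the site of $r$ by zero or one, and does not affect other sites. In particular, additions do not decrease $\Phi$.

In an exchange the number of free rows rises by one, and the site of $r$ occurs in (4). This is clear if $r$ is assigned to $t$. If $r\in R_i$, then the sum of the terms of (3) from $R_i$ equals the sum of the corresponding terms of (4). It lies in $L_i$, so $r$ does not raise the rank, and it is nonzero because $\beta_r\ne0$. The removed row therefore has a site no later than that of $r$, and again $\Phi$ does not decrease.

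Let $T_t$ be the largest possible number of moves at $t$ under either order. At most $\sum_iT_i$ moves involve a move of a child, and at most $nk_t$ increase $\Phi$. Call the remaining moves *quiet*. In a quiet move $r$ is free, the move is an exchange, and the removed row has the same site as $r$. Since $\beta_r<0$, the fact above shows that the removed proxy is $e_1$. Thus a quiet move lowers by one the number of sites at which $e_1$ is a proxy. This number starts at zero, and no move raises it by more than one. At most half of all moves are therefore quiet, and

$$T_t\le2\Big(nk_t+\sum_iT_i\Big).$$

With depth $h\le1+\log_2n$ and $\sum_tk_t\le|R|+n$, the bound at the root is $2^{h+1}n(|R|+n)=O(n^4)$. □

It remains to choose $d$ so that answers outside $R$ also represent progress.

**Algorithm Shallow**

*Given:* A shallow pair $(E,u)$ and a basis $B$.

*Purpose:* End the game for $u$.

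1. If the game has ended, stop. Otherwise find an elementary $d$ minimizing $\sum_{a\in E}\max(d(a),0)$ among all functionals with $d(u)=1$ and $d\ge0$ on $B$.
2. Hold the rows of $B$ with $d=0$ and pass to the quotient. Remove any row with $u[a]>0$, and present the remaining rows as additions in a new exchange game at the root. As long as the opponent returns rows $r$ with $d(r)=1$, present them in this game and remove the row selected by algorithm Earliest.
3. When a row with $d(r)=0$ enters the basis, return to step 2. When one with $d(r)=-1$ enters, return to step 1.

**Theorem 2** *If $(E,u)$ is shallow, algorithm Shallow ends the game for $u$ in $O(n^8)$ pivots.*

**Proof.** The problem in step 1 is feasible, since some row has $u[a]=1$. It has an elementary optimal solution. To see this, decompose any optimal solution into conforming elementary functionals. The objective is additive over them, and those with value 1 at $u$ are feasible and have total weight at least 1. The optimal value $\kappa$ is thus an integer between 1 and $n(n+1)/2$.

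In step 2 the quotient is shallow and $d$ remains elementary. After a removal, the remaining rows are independent modulo $u$. When the opponent adds $r$, the new basis has $u[r]<0$. Dividing the expansion of $u$ by $|u[r]|$ gives (3), with $\beta_a$ of the same sign as $u[a]$. So a row with $d(r)=1$ is eligible, and the reply of algorithm Earliest is legal in the game for $u$. By Lemma 4, one execution of step 2 makes $O(n^4)$ pivots.

Call the interval between two executions of step 1 a round. Each return to step 2 within a round holds one more row, so a round makes $O(n^5)$ pivots. The dual of the problem in step 1 is to maximize $\kappa$ subject to

$$\kappa u=\sum_{a\in E}y_aa-\sum_{a\in B}z_aa,\qquad0\le y\le1,\quad z\ge0.$$

For optimal solutions, $d(a)=1$ implies $y_a=1$ and $z_a=0$, while $d(a)=-1$ implies $y_a=0$. Only rows with $d(a)=1$ are removed. Hence $(y,z)$ remains feasible and $\kappa$ never decreases.

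While $\kappa$ is constant, one fixed $(y,z)$ remains optimal. Each of these rounds ends with the entry of a row having $y_r=0$, and none of them removes such a row. Each begins with a basis containing a row with $d(a)=1$, and so with $y_a=1$. There are therefore at most $n$ rounds for each value of $\kappa$, and $O(n^3)$ rounds in all. □

## 5 Perturbed Ascent

A general unimodular system need not be shallow. We now construct a perturbation of polynomial size with the property that algorithm Segment meets only shallow quotients.

**Lemma 5** *Let $(E,u)$ have a decomposition as in Lemma 2. One can find in polynomial time an integral vector $w$ with the following properties.*

1. *$|\gamma(w)|<100n^6$ for every elementary $\gamma$.*
2. *Let $K$ be a flat with $u\notin K$, and suppose $\gamma(w)=0$ for every elementary $\gamma$ vanishing on $K$ and $u$. Then the quotient of $(E,u)$ by $K$ has a shallow decomposition, computable in polynomial time.*

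**Proof.** The components of the tree without its root are the *clusters* of level 0. In each cluster $C$ choose a *center* $s$ whose deletion leaves components of at most half the size of $C$. These components are the *subclusters* of $C$, and they have the next level. Every nonroot node is the center of exactly one cluster, and all levels are at most $\log_2n$. Every node adjacent to a cluster $C$ but outside it is the root or the center of a cluster properly containing $C$.

Fix one of the three types for each piece. Let $U_s=L_s$ if $s$ is good and $U_s=V_s$ otherwise. Working from small clusters to large ones, we define integral vectors $w_s\in V_s$ and integers $\Omega_C$ such that $w_C=\sum_{s\in C}w_s$ satisfies $|\gamma(w_C)|\le\Omega_C$ for all elementary $\gamma$. Let $C$ have center $s$, and let $\sigma$ be the sum of $\Omega_D$ over its subclusters $D$.

If $s$ is good or $R_{10}$, choose a basis $b_1,\ldots,b_k$ of $U_s$ from $E_s$, so $k\le5$, and let

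$$w_s=(\sigma+1)\sum_j2^{j-1}b_j.$$

If $s$ is graphic, fix a vertex $v_0$ of its graph and let

$$w_s=\sum_v\omega_v(x_v-x_{v_0}).$$

Here $\omega_v$ is 1 plus the sum of $\Omega_D$ over the subclusters $D$ whose interface with $s$ has an edge ending at $v$.

In the first case $|\gamma(w_s)|\le31(\sigma+1)$. In the second, Lemma 3 shows that $\gamma$ is zero or given by a cut on $V_s$, so $|\gamma(w_s)|\le\dim V_s+3\sigma$. We may thus take $\Omega_C=32\sigma+31\dim V_s$. Put $w=\sum_sw_s$. Since $\sum_s\dim V_s\le3n$,

$$|\gamma(w)|\le31\cdot32^{\log_2n}\cdot3n=93n^6,$$

which is property 1.

We next show that

$$\gamma(w_C)\ne0\quad\text{whenever }\gamma\text{ is elementary and nonzero on }U_s.\tag{5}$$

In the first case $|\gamma(w_s)|\ge\sigma+1$, which exceeds the contribution of all subclusters. In the graphic case $|\gamma(w_s)|$ is the sum of $\omega_v$ over the side of the cut not containing $v_0$. If $\gamma(w_D)\ne0$, then by Lemma 3 the cut contains an edge of the interface with $D$, and so that side contains an end of this edge. Again $|\gamma(w_s)|$ exceeds the total contribution of the subclusters.

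Now let $K$ be as in property 2, and let $t(C)$ be the node of $C$ closest to the root. We claim that the center $s$ of $C$ satisfies

$$U_s\subseteq K+O_{t(C)}.\tag{6}$$

We argue from large clusters to small ones. If (6) fails, some elementary $\gamma$ vanishes on the flat $K+O_{t(C)}$, which contains $u$ and $L_{t(C)}$, but not on $U_s$. Any node $s'\notin C$ whose parent is in $C$ is the center of a cluster $C'\supset C$. By induction,

$$L_{s'}\subseteq U_{s'}\subseteq K+O_{t(C')}\subseteq K+O_{t(C)}.$$

Thus $\gamma$ vanishes on every interface leading out of $C$, and by Lemma 3 on every piece outside $C$. Then $\gamma(w)=\gamma(w_C)\ne0$ by (5), contrary to the hypothesis on $K$.

Finally pass to the quotient by $K$. There (2) and (6) give $L_s\subseteq U_s\subseteq L_{t(C)}$. We may therefore attach every center $s$ to the original parent of $t(C)$. That node is the root or a center of smaller level, so the new depth is at most $1+\log_2n$. If $s$ is graphic or $R_{10}$, then in the quotient $V_s\subseteq O_{t(C)}\subseteq O_s$, with these spaces taken in the original tree. Hence $V_s=L_s$. Pruning these nodes leaves only good pieces. □

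**Algorithm Perturb**

*Given:* A unimodular system $E$, an element $u\in E$, and a basis $B$.

*Purpose:* End the game for $u$.

1. Enlarge $E$ as in Lemma 2 and compute $w$ as in Lemma 5. Let $\Omega=100n^6$.
2. Run algorithm Segment with $p=w+\Omega\sum_{a\in B}a$, direction $u$, and $\tau=(n+1)\Omega$. Play each of its games by algorithm Shallow.

**Theorem 3** *If $E$ is unimodular and $u\in E$, algorithm Perturb ends the game for $u$ in $O(n^{15})$ pivots.*

**Proof.** Enlarging $E$ only gives the opponent more choices. By property 1 of Lemma 5, $p\in cone(B)$ initially, and $p[a]<\tau$ in every basis.

Let $K$ be the span of the rows held in some iteration of algorithm Segment. Then $p-\theta u\in K$, and $u\notin K$ since some other row has $u[a]>0$. If an elementary $\gamma$ vanishes on $K$ and $u$, then $\gamma(p)=0$, so $\gamma(w)$ is a multiple of $\Omega$. By property 1 it is zero. The quotient is therefore shallow by property 2.

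By Lemma 1 all moves are legal and there are at most $\tau=O(n^7)$ games, each of $O(n^8)$ pivots. In the final basis $u[a]\le p[a]/\tau<1$, and hence $u[a]\le0$, for every row $a$. □

## 6 Rounded Ascent

We now pass from $u\in E$ to an arbitrary objective function, taking care that every selected edge is improving. The first step handles integral vectors with small coefficients.

**Algorithm Sweep**

*Given:* A vector $u$ and a basis $B$.

*Purpose:* End the game for $u$.

1. If the game has ended, stop. If the dimension is one, make one pivot and stop.
2. Choose $a\in B$ not parallel to $u$. Hold $a$ and run algorithm Sweep in the quotient.
3. Let $\tau=u[a]$. If $\tau>0$, run algorithm Segment with $p=\tau a-u$, direction $a$, and this $\tau$.

**Lemma 6** *Algorithm Sweep makes only legal moves and ends the game for $u$ in each of the following cases.*

1. *$E$ is unimodular, $u$ is integral with coefficients in $[-n,n]$ in every basis, and the games in step 3 are played by algorithm Perturb. The number of pivots is then $O(n^{17})$.*
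2. *$E$ is any finite set, $u$ is arbitrary, and the games in step 3 are played by algorithm Sweep itself. No knowledge of $E$ is then needed.*

**Proof.** In dimension one a pivot reverses the sign of the only coefficient of $u$. Otherwise, after step 2 every coefficient of $u$ other than $u[a]$ is nonpositive, so $p\in cone(B)$. By Lemma 1, a row $a'$ removed in step 3 satisfies

$$u[a']=(\tau-\theta)\,a[a']>0,$$

so its removal is legal. At the end $-u=p-\tau a\in cone(B)$.

In case 1 the recursion in step 2 has at most $n$ levels. At each level $\tau\le n$, so Lemma 1 with $U=1$ allows at most $n$ games. In each of them the image of $a$ is an element of the quotient system, and Theorem 3 applies.

In case 2 we have $p-\theta a=(\tau-\theta)a-u\ne0$, so every game in step 3 holds at least one row and has smaller dimension. The values of $\theta$ increase strictly and each is determined by a basis, so there are finitely many. Finiteness follows by induction on the dimension. □

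The last procedure is a form of closest ascent in which the direction is a sum of rows and the starting point is rounded.

**Algorithm Round**

*Given:* A unimodular system $E$, a vector $c$, and a basis $B$.

*Purpose:* End the game for $-c$.

1. Let $\mu=\max(0,\max_{a\in B}(-c[a]))$. If $\mu=0$, stop.
2. Let $\tilde c=(4n^2/\mu)c$, let $u=\sum_{a\in B}a$, and let $p=\sum_{a\in B}\lceil\tilde c[a]\rceil a+4n^2u$.
3. Run algorithm Segment with $p$, direction $u$, and $\tau=4n^2-n$, playing its games as in case 1 of Lemma 6. Return to step 1.

**Lemma 7** *If $E$ is unimodular, algorithm Round removes only rows with $c[a]<0$ and ends the game for $-c$ in $O(n^{22}\log n)$ pivots.*

**Proof.** Call one pass through the three steps a phase. The point $p$ is integral and lies in the initial cone of the phase. Write $p=\tilde c+e+4n^2u$. In the initial basis the coefficients of $e$ lie in $[0,1)$. So in every basis $|e[a]|<n$ and $|u[a]|\le n$, and

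$$\tilde c=(p-\theta u)-(4n^2-\theta)u-e.\tag{7}$$

A removed row has $(p-\theta u)[a]=0$, $u[a]\ge1$, and $4n^2-\theta>n$. By (7) it has $\tilde c[a]<0$.

At the end of the phase $\theta=\tau$, and (7) gives $\tilde c[a]\ge-n^2-n\ge-2n^2$ for all $a$. The next value of $\mu$ is therefore at most $\mu/2$. By Lemma 1 a phase plays at most $4n^4$ games, and so makes $O(n^{21})$ pivots.

To count phases, call $a\in B$ *settled* at the start of a phase if $c[a]>2n\mu$, that is, $\tilde c[a]>8n^3$. The coefficient of such a row in $p-\theta u$ starts at $\tilde c[a]+4n^2$ or more. Pivots do not change it while it is positive, and the increases of $\theta$ lower it by at most $n\tau=4n^3-n^2$. So the row is not removed. By (7), $\tilde c[a]$ falls by at most $4n^3$ over the phase, and thus $c[a]$ falls by at most $n\mu$. Since $\mu$ is at least halved, the row remains settled.

Let $S$ be the set of settled rows in a phase with value $\mu$, and let $a$ be a row with $c[a]=-\mu$. Expand $c$ in any later basis, which contains $S$, and apply the coefficient functional of $a$ from the earlier basis. This functional vanishes on $S$ and has values in $\{0,\pm1\}$ on $E$. Hence some row $a'\notin S$ of the later basis has $|c[a']|\ge\mu/n$.

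After $\lceil\log_2(4n^2)\rceil$ phases the current value $\mu'$ is at most $\mu/(4n^2)$, so $|c[a']|>2n\mu'$. Since $c[a']\ge-\mu'$, the coefficient is positive and $a'$ is settled. At most $n$ rows can be settled, so there are $O(n\log n)$ phases. □

We can now state the pivot rule, which we call *rounded ascent*. Let $E$ consist of the rows of the initial basis, the rows returned so far by the oracle, and their negatives. As long as $E$ is unimodular, select edges by algorithm Round, restarting it from the current basis whenever $E$ grows. If $E$ ceases to be unimodular, finish with algorithm Sweep for $u=-c$ as in case 2 of Lemma 6. The rule is deterministic and reads neither $b$ nor the step lengths.

**Theorem 4** *Let algorithm Simplex be run with rounded ascent from any feasible basis. The following hold for every sequence of answers of the oracle.*

1. *Every selected edge is improving, and the algorithm is finite.*
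2. *If $A$ is unimodular, in particular if it is totally unimodular, the algorithm reaches an optimal basis or an unbounded improving edge after $O(n^{24}\log n)$ pivots, degenerate pivots included. Each edge is selected in polynomial time.*
3. *If only the submatrix of rows active at the starting vertex is assumed unimodular, then within the same bound the algorithm finds a feasible edge of ascent at that vertex or an optimal basis.*

**Proof.** The set $E$ can grow at most $n(n+1)/2$ times while remaining unimodular. Between two such events the oracle acts as an opponent in the game on $E$, so Lemma 7 bounds the pivots by $O(n^{22}\log n)$. Together with case 2 of Lemma 6 this proves statement 1.

If $A$ is unimodular then $E$ always is, which gives the bound in statement 2. The computations consist of linear algebra, the constructions of Lemmas 2 and 5, the linear programs and conforming decompositions in algorithm Shallow, and the moves of the exchange games. These moves, at all nodes, are bounded in the proof of Lemma 4. Every system has $O(n^2)$ elements and all numbers have polynomial length, so the time is polynomial.

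For statement 3, observe that until the oracle reports a positive step, every row it returns is active at the starting vertex. Up to that moment $E$ is unimodular, and the same count applies. □

## 7 Conclusions

For unimodular constraint matrices, the simplex algorithm has been shown to admit a polynomial pivot rule that leaves every tie in the ratio test to an arbitrary oracle. The proof never uses the fact that the returned constraint blocks the edge first. It uses only that the constraint opposes the edge, which is why degenerate and nondegenerate pivots are counted together.

Three questions remain. The exponent arises from a chain of reductions that has not been optimized, and a direct argument might reduce it greatly. The rule stores up to $n(n+1)/2$ rows, and it is not known whether the current basis and one auxiliary point, as in closest ascent, can suffice for a polynomial bound. Finally, the example of Section 2 does not exclude a bound polynomial in $n$ and the largest subdeterminant of an integer matrix $A$. Our argument depends on Seymour's theorem and does not reach that case.
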